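# Stability Verification with Uncertain Timing: A Square-Root Limit under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each of the $\kappa$ sensors and actuators of a linear digital control loop has its own timing uncertainty, scalable stability tests reject some stable loops. We ask how fast a loop must really decay before such a test can be guaranteed to accept it. Let $\rho^*$ be the worst-case decay factor per period, and fix $\varepsilon>0$. Under the Exponential Time Hypothesis, no sound polynomial-time test accepts all loops with $\rho^*\le\kappa^{-1/2+\varepsilon}$. Unless P = NP, none accepts all loops with $\rho^*\le\varepsilon$. The exponent is sharp: for timing windows that contain the nominal instants, we give a test that accepts every loop with $\rho^*\le 1/(5\sqrt\kappa)$, whatever its state dimension. Running times are polynomial in the input length and in the norm of the plant matrix times the period. Common quadratic Lyapunov functions, which underlie the method of Gaukler, Roppenecker and Ulbrich, give no guarantee of this kind even for one sensor and one actuator.

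**Keywords:** Sampled-Data Systems, Jitter, Joint Spectral Radius, Hardness of Approximation, Small-Gain Theorem

## 1 Introduction

A digital controller rarely reads all sensors and updates all actuators at the same instant. Each of these events falls somewhere in its own window, and the loop must be stable for every combination. The number of combinations grows exponentially with the number of channels.

Gaukler, Roppenecker and Ulbrich [GRU20] avoid this growth by splitting the transition matrix into terms that involve at most one sensor and one actuator. They bound each term in a common quadratic norm. The resulting test is scalable but conservative. It certifies a quadcopter model with decay factor 0.926, yet fails on two uncoupled copies of the same model.

This raises the question of how much conservatism belongs to the method and how much to the problem. We measure it by the true decay factor at which a test is sure to succeed. Under a standard complexity assumption, we determine the best exponent of this factor in the number of channels, over all polynomial-time tests.

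## 2 Related Work

Methods for uncertain sampling are surveyed in [Het+17]. For two individually timed actuators, [CFK18] gives a certificate based on integral quadratic constraints. The general multivariable case is treated in [GRU20] and in the thesis [Gau]. The recent small-gain design in [SL26] assumes that all channels share their instants. These works provide sufficient conditions for stability.

Robust stability is NP-hard for general interval uncertainty [Nem93] and for multiple uncertain delays [TÖ96], and the real structured singular value is hard to approximate [Fu97]. Approximating the joint spectral radius is NP-hard when the accuracy is part of the input [TB97]. For a fixed number of matrices, however, any fixed accuracy is attainable in polynomial time [BN05]. Quadratic Lyapunov functions can lose a factor that grows with the dimension [AS98]. These results do not transfer directly, because timing generates only a special family of matrices.

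Our lower bound starts from the hardness of constraint satisfaction [Raz98, DM18]. It passes through constraints on differences of integers. Constant-gap hardness for closely related two-variable equations is known [FR04, OWZ11], in the second case from the Unique Games Conjecture. We need a gap that is almost linear in the number of variables. Our test adapts the $\ell_1$ small-gain criterion of [KP91].

To our knowledge, neither a complexity lower bound nor a guarantee in terms of the true decay factor has been published for the model of [GRU20].

## 3 Problem Statement

**System Model:** We use the model of [GRU20], with time scaled so that the period is 1. The plant
$$\dot x_{\rm p}=A_{\rm p}x_{\rm p}+B_{\rm p}u,\qquad y=C_{\rm p}x_{\rm p}$$
has $m\ge1$ actuators and $p\ge1$ sensors. Together they form $\kappa:=m+p$ *channels*. In period $k=0,1,\dots$, three things happen:

- At time $k+t_{i,k}$, the input $u_i$ is set to the $i$-th component of $C_{\rm d}x_{\rm d}$ and then held.
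- At time $k+s_{j,k}$, the output $y_j$ is stored in the $j$-th component of a buffer $y_{\rm d}$.
- At time $k+\frac12$, the controller state $x_{\rm d}$ is replaced by $A_{\rm d}x_{\rm d}+B_{\rm d}y_{\rm d}$.

Each offset varies arbitrarily in the *window* of its channel. This is a compact interval in $(-\frac12,\frac12)$, which we assume to contain 0.

**Formalization:** Let $x_k$ be the state $(x_{\rm p},x_{\rm d},y_{\rm d},u)\in\mathbb R^n$ just after time $k-\frac12$. Then $x_{k+1}=A(s_k,t_k)x_k$, and $A_0:=A(0,0)$ describes perfect timing.

The *decay factor* $\rho^*$ is the infimum of all $r>0$ for which some $C$ gives $|x_k|\le Cr^k|x_0|$ for all initial states and timings. It is the joint spectral radius of the matrices $A(s,t)$. The continuous-time loop is uniformly exponentially stable iff $\rho^*<1$ [GRU20, Theorem 5.1].

Algorithms are deterministic and receive rational data. The *size* $S$ of a loop is its bit length plus $\lceil\|A_{\rm p}\|_\sigma\rceil$, where $\|\cdot\|_\sigma$ is the spectral norm. Polynomial time means polynomial in $S$. In particular, our lower bounds do not rely on exponentially fast plants.

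**Goal:** We seek the largest rate that can be reached in the following sense.

**Definition 3.1.** A *test* is an algorithm that answers "stable" or "unknown", and answers "stable" only if $\rho^*<1$. It *reaches the rate* $r(\kappa)$ if it answers "stable" whenever $\rho^*\le r(\kappa)$.

## 4 Preliminaries and Notation

We write $\rho\{\cdot\}$ for the spectral radius, $\|\cdot\|_F$ for the Frobenius norm, $e_i$ for a unit vector, $\mathbf 1$ for the all-ones vector, and $[q]:=\{1,\dots,q\}$. The relations $\le$ and $<$ act entrywise. For $P\succ0$, the norm $|x|_P:=\sqrt{x^\top Px}$ induces the matrix norm $\|\cdot\|_P$.

**Decomposition:** Let $\Gamma(\tau):=\int_0^\tau e^{A_{\rm p}\xi}\,d\xi$ and $F:=[A_{\rm p}\;\,0\;\,0\;\,B_{\rm p}]$. The step response of the plant is $g(\tau):=C_{\rm p}\Gamma(\tau)B_{\rm p}$ for $\tau\ge0$, and zero for $\tau<0$. Define
$$
\begin{aligned}
a_i^\circ(\tau)&:=\big((\Gamma(\tfrac12-\tau)-\Gamma(\tfrac12))B_{\rm p}e_i,\,0,\,0,\,0\big), & b_i^\top&:=e_i^\top[0\;\;C_{\rm d}\;\;0\;\;{-I}],\\
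d_j^\circ(\tau)^\top&:=e_j^\top C_{\rm p}\big(\Gamma(\tfrac12+\tau)-\Gamma(\tfrac12)\big)F, & c_j&:=(0,\,B_{\rm d}e_j,\,e_j,\,0).
\end{aligned}
$$
The decomposition of [GRU20, Theorem 5.2] then reads
$$
A(s,t)=A_0+\sum_i a_i^\circ(t_i)b_i^\top+\sum_j c_jd_j^\circ(s_j)^\top+\sum_{i,j}g_{ji}(s_j-t_i)\,c_jb_i^\top. \tag{1}
$$
To check this form, start a period in state $x$. The plant state at offset $\tau$ is
$$
x_{\rm p}+\Gamma(\tfrac12+\tau)Fx+\sum_{i:\,t_i\le\tau}\Gamma(\tau-t_i)B_{\rm p}e_i\,b_i^\top x. \tag{2}
$$
Evaluating (2) at $\tau=s_j$ and at $\tau=\frac12$ gives (1).

The *norm-bounding test* implemented in [GRU20] maximizes the $P$-norm of each summand of (1) separately. It accepts if the sum $\tilde\rho$ of these maxima is below 1.

**Constraint satisfaction:** A *bipartite CSP* consists of disjoint variable sets $J$ and $I$, and of relations $R_{ji}\subseteq[q]^2$ for $(j,i)\in J\times I$. Relations may be empty. We write $\operatorname{opt}$ for the largest number of relations satisfied by a labeling $J\cup I\to[q]$. The Exponential Time Hypothesis (ETH) states that, for some $c>0$, 3-SAT on $N$ variables cannot be decided in time $O(2^{cN})$.

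**Theorem 4.1** ([ALMSS98, Raz98]). For each $\varepsilon'>0$, given a bipartite CSP with $E\geq1$ nonempty relations, it is NP-hard to distinguish $\operatorname{opt}=E$ from $\operatorname{opt}\le\varepsilon'E$.

**Theorem 4.2** ([DM18, Theorem 1, with parameter $1/4$]). Consider $v$ variables over an alphabet that is part of the input, with one constraint for each unordered pair. Under ETH, no polynomial-time algorithm distinguishes satisfiable instances from those in which every labeling satisfies less than a fraction $2^{(\log v)^{3/4}}/v$ of the constraints.

## 5 Approach

We state the three results here and prove them in the following sections.

**Lower Bound (Sections 6 and 7):** The last sum in (1) describes a game. Every channel chooses a time, and each sensor-actuator pair earns a payoff that depends on the difference of its two times. The payoff is the step response, which can be prescribed almost freely.

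**Theorem 5.1 (Limit of verification).** Fix rational $0<\delta_0\le\delta<\frac12$ and $0<\varepsilon<\frac12$. Consider loops that are stable for perfect timing and have a stable diagonal $A_{\rm p}$, a first-order controller, and all windows equal to $[-\delta,\delta]$. No polynomial-time algorithm distinguishes the cases

- **(U)** some constant offsets in $[-\delta_0,\delta_0]$ give an exponentially growing trajectory,
- **(S)** $\rho^*\le r$,

in either of these settings:

**(a)** $r=\varepsilon$, assuming P ≠ NP;

**(b)** $r=\kappa^{-1/2+\varepsilon}$, assuming ETH.

In particular, under the respective assumption no polynomial-time test reaches the rate $r$.

*Proof.* See Section 7. ∎

**Corollary 5.1.** Let $\delta^*$ be the supremum of all $\delta<\frac12$ for which a nominally stable loop is stable with the common window $[-\delta,\delta]$. Fix $c>0$. Unless P = NP, no polynomial-time algorithm always returns a number in $[c\delta^*,\delta^*]$.

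*Proof.* Apply Theorem 5.1(a) with $\delta=\frac14$ and $\delta_0<\min\{c,1\}/4$. Case (U) has $\delta^*\le\delta_0$, and case (S) has $\delta^*\ge\frac14$. ∎

**Difficulty:** A time-invariant plant has no absolute clock. If labels are encoded as instants, the same instant can mean different labels to different partners. Section 7 limits this ambiguity without adding channels, which the exponent in (b) requires.

**Matching Test (Section 8):** The exponent $-\frac12$ can be attained.

**Theorem 5.2.** There is a polynomial-time test that reaches the rate $1/(5\sqrt\kappa)$ on all loops of Section 3.

*Proof.* See Section 8. ∎

The square root has the same cause in both theorems. Timing errors act only on signals that change. A loop with jitter gain $\mu$ therefore behaves like $z_{k+1}=-\mu(z_k-z_{k-1})$, whose decay factor is about $\sqrt\mu$ for small $\mu>0$. In polynomial time, this gain can be estimated only up to a factor of about $\kappa$.

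**Quadratic Certificates (Section 9):** No refinement of the norm bounds or of the choice of $P$ in [GRU20] can give such a guarantee. This statement needs no complexity assumption.

**Theorem 5.3.** For all $0<\delta<\frac12$ and $0<\varepsilon<1$, there is a loop with $m=p=1$ and windows $[-\delta,\delta]$ such that
$$\rho^*\le\varepsilon,\qquad \max_{s,t}\|A(s,t)\|_P\ge 1/\varepsilon\quad\text{for every }P\succ0 .$$

*Proof.* See Section 9. ∎

**Remark 5.1 (Scope).** These are worst-case results. The plants in Theorems 5.1 and 5.3 have high order and modes faster than the sampling. In Theorem 5.1(b), the order need not be polynomial in $\kappa$. We claim no lower bound for slow or low-order plants.

## 6 Plants with Prescribed Step Response

A *profile* of mesh $h$ is a continuous function $\hat g:\mathbb R\to\mathbb R^{p\times m}$ that vanishes outside $(0,2)$, is affine between consecutive points of $h\mathbb Z$, and has entries in $\{-1,0,1\}$ at those points.

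**Lemma 6.1 (Realization).** Given a profile of rational mesh $h$, an integer $\lambda\ge1$ and a rational $\eta\in(0,1)$, one can construct a rational plant with the following properties. The matrix $A_{\rm p}$ is diagonal with entries at most $-\lambda$, and
$$|g_{ji}(\tau)-\hat g_{ji}(\tau)|\le\eta e^{-\lambda\tau}\qquad\text{for all }i,j\text{ and }\tau\ge0 .$$
The construction time and $\|A_{\rm p}\|_\sigma$ are polynomial in $m,p,1/h,1/\eta,e^\lambda$ and the bit lengths of $h,\eta$.

*Proof.* Fix $i,j$. Define $\Phi(z):=\hat g_{ji}(-\lambda^{-1}\ln z)/z$ on $(0,1]$, and $\Phi(0):=0$. This function vanishes on $[0,e^{-2\lambda}]$ and at 1. It is Lipschitz with constant $\Lambda:=(1+1/h)e^{4\lambda}$.

Its Bernstein polynomial of degree $d$ has uniform error at most $\Lambda/(2\sqrt d)$. Take $d\ge(\Lambda/\eta)^2$, and round the values $\Phi(\nu/d)$ to rationals within $\eta/2$, keeping $\Phi(1)=0$. We obtain a rational polynomial $Q$ with $|Q-\Phi|\le\eta$ and $Q(1)=0$.

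Write $zQ(z)=\sum_{\nu=1}^{d+1}\omega_{ji\nu}z^\nu$, so that $\sum_\nu\omega_{ji\nu}=0$. The plant
$$\dot x_{i\nu}=\nu\lambda\,(u_i-x_{i\nu}),\qquad y_j=-\sum_{i,\nu}\omega_{ji\nu}x_{i\nu}$$
has $g_{ji}(\tau)=e^{-\lambda\tau}Q(e^{-\lambda\tau})$, as required. ∎

We close the loop with the first-order controller
$$A_{\rm d}=0,\qquad B_{\rm d}=-\gamma\mathbf 1^\top,\qquad C_{\rm d}=\mathbf 1,\qquad\gamma>0. \tag{3}$$
Let $z_k$ be its state during period $k$. Superposition of step responses gives
$$
z_{k+1}=-\gamma\sum_{l=0}^{k-1}H_{k,l}\,(z_{k-l}-z_{k-l-1})+O(e^{-\lambda k}|x_0|),\qquad
H_{k,l}:=\sum_{i,j}g_{ji}(l+s_{j,k}-t_{i,k-l}). \tag{4}
$$
The remainder is the response with the inputs frozen after period 0. It decays as stated, uniformly in the timing, because the plant has zero static gain.

Replacing $g$ by $\hat g$ changes $H_{k,l}$ by at most $\epsilon_l:=mp\,\eta\min\{1,e^{-\lambda(l-1)}\}$. These errors satisfy
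$$\sum_{l\ge0}\epsilon_lr^{-l}\le 3mp\,\eta/r\qquad\text{for }2e^{-\lambda}\le r\le1. \tag{5}$$

**Lemma 6.2 (Decay).** Let $\hat H_l$ be the maximum of $|\sum_{i,j}\hat g_{ji}(l+s_j-t_i)|$ over the windows. If $2e^{-\lambda}\le r\le1$ and
$$\frac{2\gamma}{r^2}\Big(\sum_{l\ge0}\hat H_lr^{-l}+\frac{3mp\,\eta}{r}\Big)<1, \tag{6}$$
then $\rho^*\le r$.

*Proof.* Let $\vartheta$ be the left side of (6), and let $|x_0|=1$. Suppose $|z_\nu|\le Cr^\nu$ for all $\nu\le k$. Then $|z_{k-l}-z_{k-l-1}|\le2Cr^{k-l-1}$. By (4) and (5),
$$|z_{k+1}|\le(\vartheta C+C')r^{k+1},$$
where $C'$ depends on neither $C$, $k$ nor the timing. For large $C$, induction gives $|z_k|\le Cr^k$.

Hence the inputs are $O(r^k)$. So are the plant state and the buffer, since $e^{-\lambda}<r$. ∎

## 7 Timing Games

**Definition 7.1.** A *timing game* consists of sets $D_{ji}\subseteq[L]$ for $j\in[p]$ and $i\in[m]$, not all empty, with $L$ given in unary. A *play* $(s,t)\in\mathbb Z^p\times\mathbb Z^m$ *wins* the pair $(j,i)$ if $s_j-t_i\in D_{ji}$. The largest number of pairs won by a play is denoted $\operatorname{val}$.

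### 7.1 From Games to Loops

**Lemma 7.1.** Given a timing game and an integer $1\le M\le mp$, one can construct in polynomial time a loop of the class in Theorem 5.1, with the same $m$ and $p$, such that:

1. if $\operatorname{val}\ge M$, then (U) holds;
2. if $\operatorname{val}\le M/4$, then $\rho^*\le2\sqrt{\operatorname{val}/M}$.

*Proof.* Put $h:=\min\{\delta_0,1-2\delta\}/(\kappa L)$. Define a profile by $\hat g_{ji}(\nu h)=1$ for $\nu\in D_{ji}$, and zero for all other integers $\nu$. Apply Lemma 6.1 and (3) with
$$\lambda:=\lceil\log_2(3M)\rceil,\qquad\eta:=\frac1{12mpM},\qquad\gamma:=\frac1M .$$

The profile vanishes on $[1-2\delta,\infty)$, so $\hat H_l=0$ for $l\ge1$. For real $s_j,t_i$, linear interpolation can be written as
$$\hat g_{ji}(s_j-t_i)=\int_0^1 \hat g_{ji}\big(h\lfloor s_j/h+\xi\rfloor-h\lfloor t_i/h+\xi\rfloor\big)\,d\xi .$$
Indeed, the argument on the right takes only the grid values adjacent to $s_j-t_i$, and its mean is $s_j-t_i$. Summing over all pairs with the same $\xi$ gives $\hat H_0\le\operatorname{val}$.

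*Perfect timing.* With windows $\{0\}$, all $\hat H_l$ vanish and (6) holds for $r=0.9$. Thus the loop is nominally stable.

*Claim 2.* Take $r:=2\sqrt{\operatorname{val}/M}$, which lies in $[1/M,1]$. The left side of (6) is at most $(\operatorname{val}+\frac14)/(2\operatorname{val})<1$.

*Claim 1.* Take an optimal play and form the graph of its won pairs. Translate each connected component so that one of its channels plays 0. No won pair is lost, and all entries are now at most $\kappa L$ in absolute value. Multiplying by $h$ gives constant offsets in $[-\delta_0,\delta_0]$.

For these offsets, $H_{k,l}=:H_l$ does not depend on $k$. By (5) with $r=1$, we have $\sum_l(-1)^lH_l\ge M-\frac14$. The function
$$\chi(\zeta):=\zeta^2+\gamma(\zeta-1)\sum_{l\ge0}H_l\zeta^{-l}$$
is continuous on $(-\infty,-1]$ and tends to $+\infty$ as $\zeta\to-\infty$. Moreover,
$$\chi(-1)\le1-2(M-\tfrac14)/M<0 .$$
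It therefore has a root $\zeta<-1$.

Drive the plant from time $-\infty$ with $z_k=\zeta^k$, $k\in\mathbb Z$. The response is well defined because this input decays in the past. The equation $\chi(\zeta)=0$ says that the controller reproduces $z_{k+1}$ from the samples of period $k$. We have found an exponentially growing closed-loop trajectory. ∎

### 7.2 Encoding Labels without Additional Channels

In the rest of Section 7, the letters $a,b$ denote labels, and every CSP has at least one nonempty relation.

**Lemma 7.2.** Fix an integer $w\ge1$. A bipartite CSP with $\kappa$ variables can be converted in polynomial time into a timing game with $\kappa$ channels such that
$$\operatorname{opt}\le\operatorname{val}\le\kappa\Delta+\Delta^2\operatorname{opt},\qquad\Delta:=\lceil\kappa^{1/w}\rceil .$$

*Proof.* The variables in $J$ become sensors, and those in $I$ become actuators. Number the pairs (channel, label) by $\nu=1,\dots,\kappa q$, with actuators first. Give pair number $\nu$ the position
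$$\sigma(\nu):=\sum_{e=1}^{2w}\nu^eB^{e-1},\qquad B:=2w(\kappa q)^{2w}+1 .$$
This is the classical power-sum construction of a generalized Sidon set. Suppose two lists of equal length at most $2w$ have the same sum of positions. There are no carries in base $B$, so their first $2w$ power sums agree. By Newton's identities, the lists agree as multisets.

Define
$$D_{ji}:=\{\sigma(j,a)-\sigma(i,b):(a,b)\in R_{ji}\}.$$
These integers are positive and polynomially bounded. Playing the positions of an optimal labeling shows $\operatorname{val}\ge\operatorname{opt}$.

Now fix any play, and let $\tau_\alpha$ be the time of channel $\alpha$. Form a bipartite graph between channels and integers, which we call *origins*. For each label $a$, join $\alpha$ to the origin $\tau_\alpha-\sigma(\alpha,a)$ by an edge labeled $a$. A pair $(j,i)$ is won iff its channels reach a common origin by labels $(a,b)\in R_{ji}$.

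*There is no cycle of length at most $4w$.* Such a cycle would visit distinct channels $\alpha_1,\dots,\alpha_l$ with $l\le2w$. It would enter and leave $\alpha_\nu$ by labels $a_\nu\ne a'_\nu$. The changes of origin sum to zero around the cycle, so
$$\sum_\nu\sigma(\alpha_\nu,a_\nu)=\sum_\nu\sigma(\alpha_\nu,a'_\nu).$$
The two multisets of pairs differ, which is a contradiction.

*Every nonempty set of channels has a member that shares at most $\Delta$ origins with the other members.* Suppose not, and restrict the graph to this set and its shared origins. Channels then have degree at least $\Delta+1$, and origins have degree at least 2. From one channel start at least $(\Delta+1)\Delta^{w-1}>\kappa$ non-backtracking walks of length $2w$. Two of them end at the same channel, which yields a cycle of length at most $4w$.

Order the channels by repeatedly removing such a member. Let $\mathcal L_\alpha$ be the set of labels of $\alpha$ whose origin is adjacent to a later channel. Then $|\mathcal L_\alpha|\le\Delta$. For each won pair, choose one witnessing origin. There are two cases.

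- One channel of the pair is the last channel adjacent to that origin. The pair is then determined by the other channel $\alpha$ and a label in $\mathcal L_\alpha$. There are at most $\kappa\Delta$ such pairs.
- Otherwise, both witnessing labels lie in their lists. Label every channel independently and uniformly from its list, and arbitrarily if the list is empty. The relation of each such pair is satisfied with probability at least $\Delta^{-2}$. Hence there are at most $\Delta^2\operatorname{opt}$ such pairs. ∎

### 7.3 Encoding Labels with Constant Loss

The factor $\Delta^2$ would destroy a constant gap. For part (a), we avoid it by adding channels.

**Lemma 7.3.** A bipartite CSP can be converted in polynomial time into a timing game with $p=K|J|$ and $m=K|I|$, for some integer $K$, such that
$$K^2\operatorname{opt}\le\operatorname{val}\le K^2(4\operatorname{opt}+1).$$

*Proof.* Put $\vartheta:=1/(2q^2|I||J|)$ and $K:=(q/\vartheta)^2$. Replace each variable $\alpha$ by channels $(\alpha,\nu)$, $\nu\in[K]$, and set
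$$D_{(j,\nu),(i,\nu')}:=\{qK+a\nu-b\nu':(a,b)\in R_{ji}\}.$$
Shifting all sensor times lets us ignore the term $qK$. If variable $\alpha$ has label $a$ in an optimal labeling, let channel $(\alpha,\nu)$ play $a\nu$. This proves the lower bound.

For an arbitrary play $\tau$, let $\mu_{\alpha,a}(o)$ be the fraction of $\nu\in[K]$ with $\tau_{\alpha,\nu}-a\nu=o$. Each $\mu_{\alpha,a}$ is a probability distribution on $\mathbb Z$. The number of won pairs is at most $K^2$ times
$$\sum_{j,i}\;\sum_{(a,b)\in R_{ji}}\;\sum_o\mu_{j,a}(o)\mu_{i,b}(o). \tag{7}$$
Terms with a factor below $\vartheta$ contribute at most $2q^2\vartheta|I||J|=1$.

For fixed $\alpha$, call $(a,o)$ *heavy* if $\mu_{\alpha,a}(o)\ge\vartheta$. There are at most $q/\vartheta$ heavy pairs. Two distinct pairs $(a,o)$ and $(a',o')$ share at most one index $\nu$, because it must solve $(a-a')\nu=o'-o$. By Bonferroni's inequality, the total heavy mass is at most $1+(q/\vartheta)^2/K=2$.

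We can therefore label the variables independently so that $\alpha$ receives $a$ with probability at least $\frac12\sum_{o:(a,o)\text{ heavy}}\mu_{\alpha,a}(o)$. The remaining terms of (7) sum to at most four times the expected number of satisfied relations. This is at most $4\operatorname{opt}$. ∎

### 7.4 Proof of Theorem 5.1

**(a)** Apply Lemma 7.3 to an instance of Theorem 4.1 with $\varepsilon'=\varepsilon^2/20$. Then apply Lemma 7.1 with $M=K^2E$. If $\operatorname{opt}=E$, we obtain (U). If $\operatorname{opt}\le\varepsilon'E$, then $\operatorname{val}\le5K^2\operatorname{opt}\le\varepsilon^2M/4$, and hence $\rho^*\le\varepsilon$.

**(b)** Take an instance of Theorem 4.2. Let $J$ and $I$ be two copies of its variable set, so that $\kappa=2v$. Keep the given constraint as $R_{ji}$ for $j\ne i$, and put $R_{jj}=\emptyset$. A satisfiable instance has $\operatorname{opt}=M:=v(v-1)$.

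Conversely, take an optimal labeling of both copies, and let each original variable pick one of its two labels at random. In expectation, at least $\operatorname{opt}/4$ original constraints are satisfied. The second case of Theorem 4.2 therefore has
$$\operatorname{opt}\le2v\,2^{(\log v)^{3/4}}=\kappa^{1+o(1)}.$$

Apply Lemma 7.2 with $w>1/\varepsilon$, and then Lemma 7.1. The satisfiable case gives (U). The other case gives $\operatorname{val}\le\kappa^{1+2/w+o(1)}$. For all sufficiently large $v$, this implies
$$\rho^*\le2\sqrt{\operatorname{val}/M}\le\kappa^{-1/2+1/w+o(1)}\le\kappa^{-1/2+\varepsilon}.$$
Instances with bounded $v$ can be solved by exhaustive search in polynomial time. Distinguishing (U) from (S) would thus contradict Theorem 4.2. ∎

## 8 Small-Gain Test

### 8.1 One Signal per Channel

We regroup (1) as
$$A(s,t)=A_0+\sum_\alpha v_\alpha f_\alpha^\top, \tag{8}$$
with one term for each channel $\alpha$. The table defines these factors and an auxiliary vector $d_\alpha$.

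| $\alpha$ | $v_\alpha$ | $f_\alpha$ | $d_\alpha$ |
|---|---|---|---|
| actuator $i$ | $a_i^\circ(t_i)+\sum_jg_{ji}(-t_i)c_j$ | $b_i$ | $0$ |
| sensor $j$ | $c_j$ | $d_j^\circ(s_j)+\sum_i\big(g_{ji}(s_j-t_i)-g_{ji}(-t_i)\big)b_i$ | $f_\alpha$ at $t=0$ |

Let $U$ be the sum of the actuator terms in (8). A prime denotes evaluation at the timing of the preceding period. Define
$$
w_\alpha^\top:=f_\alpha^\top A_0+d_\alpha^\top U',\qquad
\theta_{\alpha\beta}:=\begin{cases}(f_\alpha-d_\alpha)^\top v'_\beta,&\beta\text{ an actuator},\\ f_\alpha^\top v'_\beta,&\beta\text{ a sensor}.\end{cases}
$$
By (8), the scalar signals $\xi_{\alpha,k}:=f_\alpha^\top x_k$ satisfy
$$
\xi_{\alpha,k}=\sum_\beta\theta_{\alpha\beta}\,\xi_{\beta,k-1}+w_\alpha^\top x_{k-1},\qquad
x_k=A_0^kx_0+\sum_{l=0}^{k-1}\sum_\beta A_0^lv_\beta\,\xi_{\beta,k-1-l}. \tag{9}
$$
In the last sum, $v_\beta$ is evaluated in period $k-1-l$. For $\rho\{A_0\}<1$, define the $\kappa\times\kappa$ gain matrix
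$$G_{\alpha\beta}:=\max|\theta_{\alpha\beta}|+\sum_{l\ge0}\max|w_\alpha^\top A_0^lv''_\beta|. \tag{10}$$
The maxima range over admissible timings, and the double prime denotes a third, independent timing.

The term $d_\alpha^\top U'$ combines all actuators before absolute values are taken. This saves a factor of $m$ in the estimate of Lemma 8.2.

**Lemma 8.1 (Soundness).** If $\rho\{A_0\}<1$ and $\rho\{G\}<1$, then $\rho^*<1$.

*Proof.* The vector $z:=(I-G)^{-1}\mathbf 1$ is positive and satisfies $Gz<z$. Form $G_r$ by weighting the first term of (10) with $r^{-1}$, and the $l$-th term of the series with $r^{-l-2}$. By continuity, $G_rz<z$ for some $r\in(\rho\{A_0\},1)$.

Substitute the second equation of (9) into the first. For large $C$, induction gives $|\xi_{\alpha,k}|\le Cz_\alpha r^k|x_0|$, uniformly in the timing. The second equation then gives $|x_k|=O(r^k|x_0|)$. ∎

### 8.2 Accuracy

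**Lemma 8.2.** If $\rho^*<1$, then $\displaystyle\rho\{G\}\le\frac{10\kappa(\rho^*)^2}{1-\rho^*}$.

*Proof.* Fix $r\in(\rho^*,1)$. Following [RS60], let $\|x_0\|$ be the supremum of $r^{-k}|x_k|$ over all $k$ and all timings. This is a norm in which $\|A(s,t)\|\le r$. Let $\|\cdot\|_*$ be its dual, and put
$$V_\alpha:=\max\|v_\alpha\|,\qquad W_\alpha:=\max\|f_\alpha\|_* .$$

Each $v_\alpha f_\alpha^\top$ is a difference of two admissible matrices. It equals $A(0,t_ie_i)-A_0$ for an actuator and $A(s_je_j,t)-A(0,t)$ for a sensor. One of its two factors is constant, so $V_\alpha W_\alpha\le2r$. Likewise, $U=A(0,t)-A_0$ has norm at most $2r$. Since $\|d_\alpha\|_*\le W_\alpha$, we obtain
$$\|w_\alpha\|_*\le3rW_\alpha. \tag{11}$$

We next show that $\theta_{\alpha\beta}$ also contains a factor $r$. Suppose $f^\top=\ell^\top(A_0-I)$ and $\ell^\top v=0$. Then $f^\top v=\ell^\top A_0v$ and $\|f\|_*\ge(1-r)\|\ell\|_*$. Hence
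$$|f^\top v|\le\frac r{1-r}\|f\|_*\|v\|. \tag{12}$$

*Let $\beta$ be an actuator.* The rows of $A_0-I$ that belong to $u$ are the $b_i^\top$, and $f_\alpha-d_\alpha$ lies in their span. Its vector $\ell$ is thus supported on the block $u$, where $v_\beta$ vanishes. So (12) applies.

*Let $\beta$ be a sensor.* By (2), the rows of $A_0-I$ that belong to $x_{\rm p}$ are
$$\Gamma(1)F+\sum_i\Gamma(\tfrac12)B_{\rm p}e_ib_i^\top .$$
Because $A_0-I$ is invertible, $\Gamma(1)F$ has full row rank, and so $\Gamma(1)$ is invertible. Every row of $F$, and therefore every $f_\alpha^\top$, is then a combination of the $x_{\rm p}$-rows and $u$-rows of $A_0-I$. The vector $v_\beta=c_j$ vanishes on these two blocks. So (12) applies again.

As $\|f_\alpha-d_\alpha\|_*\le2W_\alpha$, both cases give $|\theta_{\alpha\beta}|\le\frac{2r}{1-r}W_\alpha V_\beta$. Together with (11), this yields
$$G_{\alpha\beta}\le\frac{5r}{1-r}W_\alpha V_\beta,\qquad\text{hence}\qquad
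\rho\{G\}\le\frac{5r}{1-r}\sum_\alpha W_\alpha V_\alpha\le\frac{10\kappa r^2}{1-r}.$$
Let $r$ decrease to $\rho^*$. ∎

The norm serves only the analysis. The test does not need to find it.

### 8.3 Proof of Theorem 5.2

Since $\kappa\ge2$, every loop with $\rho^*\le1/(5\sqrt\kappa)$ satisfies $\rho\{A_0\}\le\frac15$ and, by Lemma 8.2, $\rho\{G\}<\frac12$. We use this slack to verify the conditions of Lemma 8.1 in rational arithmetic.

*Truncation.* On $[0,1]$ we have $\|\Gamma(\tau)\|_\sigma\le e^S$, so all factors in (8) have entries at most $2^{\operatorname{poly}(S)}$ in absolute value. If $\rho\{A_0\}\le\frac15$, expanding the powers of a Schur form gives
$$\|A_0^l\|_\sigma\le\sum_{\nu<n}\binom l\nu5^{\nu-l}\|A_0\|_F^\nu\le(1+5\|A_0\|_F)^n(2/5)^l .$$
Thus $\|A_0^{l_0}\|_F\le\frac14$ for some $l_0=\operatorname{poly}(S)$ that can be fixed in advance.

The test evaluates this norm with rigorous error bounds. It answers "unknown" unless it verifies $\|A_0^{l_0}\|_F\le\frac12$. After this check, $\rho\{A_0\}<1$, the entries of $G$ are at most $2^{\operatorname{poly}(S)}$, and the series in (10) has an explicit geometric tail bound.

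Given a precision $N$, keep $\operatorname{poly}(S,N)$ terms of the series. Replace $\Gamma$ everywhere, including in $A_0$, by a Taylor polynomial of degree $\operatorname{poly}(S,N)$. For suitable polynomial bounds, this changes each entry of $G$ by at most $2^{-N}$.

*Maximization.* Each remaining term is $\max|\phi|$ for a function of the form
$$\phi=\phi_0(s,\tau)+\sum_{\nu=1}^{2m}\phi_\nu(s,\tau,\tau_\nu). \tag{13}$$
Here $s$ is the offset of sensor $\alpha$, $\tau$ is the argument of $v_\beta$, and the $\tau_\nu$ are the actuator offsets in $f_\alpha$ and $U'$. Some of these variables may be absent. The function is continuous and piecewise polynomial. Its pieces change only where a variable is zero or where $\tau_\nu=s$.

Cut the ranges of $s$ and $\tau$ at zero and at all window endpoints. For $s$ in one piece, the range of each $\tau_\nu$ splits at $0$ and $s$ into at most three intervals, with endpoints affine in $s$. Parametrize every interval affinely by $[0,1]$. On each resulting cell, $\phi$ is a polynomial of degree at most $d=\operatorname{poly}(S,N)$ in each of at most $2m+2$ parameters.

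By Markov's inequality for polynomials, every partial derivative is at most $2d^2\max|\phi|$ in absolute value. A grid of mesh $1/(40(m+1)d^2)$ in each cell therefore attains at least $\frac9{10}\max|\phi|$.

There are exponentially many grid points, but only polynomially many grid values of $(s,\tau)$. For each of these, (13) gives the maximum and minimum of $\phi$ by optimizing each $\tau_\nu$ separately. The grid maximum of $|\phi|$ is thus computable in polynomial time.

*Decision.* Multiplying the grid maxima by $\frac{10}9$ and adding the truncation error gives a rational matrix $\hat G$ with
$$G\le\hat G\le\tfrac{10}9G+2^{2-N}\mathbf 1\mathbf 1^\top .$$
The test answers "stable" iff the linear program $z\ge0$, $\hat Gz\le z-\frac12\mathbf 1$ is feasible. Feasibility implies $z>0$ and $Gz<z$. Hence $\rho\{G\}<1$, and Lemma 8.1 shows that the answer is correct.

Conversely, suppose $\rho\{G\}<\frac12$, and put $z:=(I-\frac{10}9G)^{-1}\mathbf 1\ge0$. The determinant of $I-\frac{10}9G$ has modulus at least $(4/9)^\kappa$. By Cramer's rule, the entries of $z$ are at most $2^{\operatorname{poly}(S)}$. This $z$ is therefore feasible for some $N=\operatorname{poly}(S)$ fixed in advance. ∎

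**Remark 8.1 (Comparison with norm bounding).** Lemma 8.1 holds for any grouping of the form (8) and any choice of the $d_\alpha$. Consider the variant with $v_\alpha=a_i^\circ$ for actuators, and with $d_\alpha=d_j^\circ$ and $f_\alpha=d_j^\circ+\sum_ig_{ji}(s_j-t_i)b_i$ for sensors. Its exact criterion holds whenever the norm-bounding test succeeds.

To see this, work in the $P$-norm. Put $D_\alpha:=\max\|d_\alpha\|_*$ and $W_\alpha:=D_\alpha+\max\|f_\alpha-d_\alpha\|_*$. Let $\Sigma_{\rm u}$ and $\Sigma_{\rm y}$ be the sums of $W_\alpha\max\|v_\alpha\|$ over actuators and over sensors. Then $\|A_0\|_P+\Sigma_{\rm u}+\Sigma_{\rm y}\le\tilde\rho<1$, and
$$(GW)_\alpha\le(W_\alpha-D_\alpha)\Sigma_{\rm u}+W_\alpha\Sigma_{\rm y}+\big(W_\alpha\|A_0\|_P+D_\alpha\Sigma_{\rm u}\big)\frac{\Sigma_{\rm u}+\Sigma_{\rm y}}{1-\|A_0\|_P}\le\tilde\rho\,W_\alpha .$$
Rows of $G$ with $W_\alpha=0$ vanish, so $\rho\{G\}\le\tilde\rho$.

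Uncoupled copies of a loop give a block-diagonal $G$. The certificate reported in [GRU20] for the quadcopter D2 thus implies that this criterion holds for any number of copies, including their uncertified example D2c.

## 9 Quadratic Lyapunov Functions

A quadratic certificate represents values of the step response as inner products of short vectors. We rule this out by the standard spectral bound for factorizations of sign matrices (cf. [LMSS07]).

**Proof of Theorem 5.3.** We may take $\varepsilon$ rational. Let $q$ be an odd prime, and let $\psi$ be the Legendre symbol modulo $q$. Choose $h$ with $1/h\in\mathbb N$ and $qh\le\min\{\delta,1-2\delta\}$. Define a scalar profile by
$$\hat g(1+\nu h):=\psi(\nu)\quad\text{for }|\nu|<q,$$
and zero at all other grid points. Apply Lemma 6.1 and (3) with $\eta=\frac12$, $2e^{-\lambda}\le\varepsilon$ and $\gamma=\varepsilon^3/6$.

Here $\hat H_1\le1$, and all other $\hat H_l$ vanish. For $r=\varepsilon$, the left side of (6) is at most $5/6$. Hence $\rho^*\le\varepsilon$ for every $q$.

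Fix $P\succ0$ and put $\beta:=\max_{s,t}\|A(s,t)\|_P$. Since $g$ vanishes on $(-\infty,0]$, equation (1) gives
$$a^\circ(t)b^\top=A(-\delta,t)-A(-\delta,0),\qquad c\,d^\circ(s)^\top=A(s,\delta)-A(0,\delta).$$
Both matrices have $P$-norm at most $2\beta$. Also $|b|_{P^{-1}}|c|_P\ge|b^\top c|=\gamma$. Therefore
$$|d^\circ(s)|_{P^{-1}}\,|a^\circ(t)|_P\le4\beta^2/\gamma\qquad\text{for all }s,t\in[-\delta,\delta]. \tag{14}$$
From the definitions in Section 4,
$$d^\circ(s)^\top a^\circ(t)=g(1+s-t)-g(1+s)-g(1-t)+g(1). \tag{15}$$

The Paley matrix $\Psi:=[\psi(\mu-\nu)]_{\mu,\nu=0}^{q-1}$ has zero row and column sums, and $\Psi\Psi^\top=qI-\mathbf 1\mathbf 1^\top$. Sum (15) at $s=\mu h$ and $t=\nu h$ with weights $\Psi_{\mu\nu}$. The last three terms cancel. The first contributes at least $\frac12$ for each $\mu\ne\nu$. By Cauchy–Schwarz, $\|\Psi\|_\sigma=\sqrt q$ and (14),
$$\frac{q(q-1)}2\le\sum_{\mu,\nu}\Psi_{\mu\nu}\,d^\circ(\mu h)^\top a^\circ(\nu h)\le\sqrt q\cdot q\cdot\frac{4\beta^2}\gamma .$$
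Thus $\beta^2\ge\gamma(q-1)/(8\sqrt q)$ for every $P$. This exceeds $\varepsilon^{-2}$ when $q$ is large. ∎

## 10 Conclusion

The pairwise structure found in [GRU20] allows scalable stability tests, and it also limits them, because sensor-actuator pairs can encode hard constraint problems. Under ETH, the best decay factor at which a polynomial-time test is sure to succeed has exponent $-\frac12$ in the number of channels. A small-gain test attains this exponent. Common quadratic Lyapunov functions reach no positive rate.

It remains open whether the factor $\kappa^{\varepsilon}$ between the two bounds can be removed, and which rate is reachable for plants that are slow relative to the period. We have not evaluated the new test numerically.
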